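\documentclass[smallextended]{svjour3}
\smartqed
\usepackage{amsmath,amssymb}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\im}{\operatorname{Im}}
\newcommand{\spr}{\operatorname{spr}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\E}{\mathbb{E}}
\begin{document}

\title{Uniform convergence of the multigrid V-cycle with GSOR smoothing for a class of elliptic systems with rough complex coefficients}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{The V-cycle for rough complex coefficients}
\institute{}
\maketitle

\begin{abstract}
We use the generalized successive overrelaxation (GSOR) iteration, one node at a time, as a multigrid smoother for linear systems $(W+iT)u=b$. The systems come from second order Dirichlet problems, discretized by linear elements on nested quasi-uniform meshes. The coefficient is complex and only measurable. Its Hermitian part is comparable to a scalar Muckenhoupt $A_2$ weight, and its skew-Hermitian part is pointwise at most $\rho$ times its Hermitian part, where $\rho$ may be arbitrarily large. For a fixed number of smoothing sweeps, with the coarsest level smoothed like the others, we prove that the V-cycle converges uniformly in the number of levels whenever the relaxation parameter satisfies $0<\alpha<2/(1+2\Gamma\rho)$. The constant $\Gamma$ grows at most logarithmically with the contrast of the weight. Neither elliptic regularity nor a fine coarsest mesh is needed. A suitable $\alpha$ gives the convergence factor $1-c/(1+\rho)$, and this order in $\rho$ is the best possible for the method. We also treat exact coarse solves and, for $\rho<1$, complex SOR smoothing. The main tool is a Carleson measure estimate that replaces the strengthened Cauchy--Schwarz inequality.
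\end{abstract}

\section{Introduction}\label{SEC1}

We are concerned with the linear system
\begin{equation}\label{sys}
Au=b,\qquad A=W+iT\in\mathbb{C}^{n\times n},
\end{equation}
where $W$ is Hermitian positive definite and $T$ is Hermitian. The system is complex symmetric when $W$ and $T$ are real. Our matrices arise from the finite element discretization of
\begin{equation}\label{pde}
-\nabla\cdot\big((\mathsf W+i\mathsf T)\nabla u\big)+(c_1+ic_2)u=f\ \text{ in }\Omega,\qquad u=0\ \text{ on }\partial\Omega .
\end{equation}
In a lossy composite, for example, the leading coefficient is complex and jumps on scales that no coarse mesh resolves.

Many methods for the complex symmetric case, among them the modified Hermitian and skew-Hermitian splitting method of Bai et al.\ \cite{MHSS}, reduce (\ref{sys}) to real positive definite systems. Salkuyeh, Hezari and Edalatpour \cite{SHE} proposed the following one, in which $u=x+iy$.

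\medskip
\noindent\textbf{The GSOR iteration method.} \emph{For $m=0,1,\ldots$, set}
\[
\begin{aligned}
x^{(m+1)}&=x^{(m)}+\alpha W^{-1}\big(\re b-Wx^{(m)}+Ty^{(m)}\big),\\
y^{(m+1)}&=y^{(m)}+\alpha W^{-1}\big(\im b-Tx^{(m+1)}-Wy^{(m)}\big).
\end{aligned}
\]

\noindent Let $\spr$ denote the spectral radius and put $r=\spr(W^{-1}T)$. It is shown in \cite{SHE} that the method converges exactly for $0<\alpha<2/(1+r)$, and that its best convergence factor is $1-2/(1+\sqrt{1+r^2})$. So under-relaxation copes with an imaginary part of any size and sign, at the price of two solves with $W$ per step. We ask whether these conclusions survive, up to constants, when the solves are dropped and GSOR is applied to single unknowns inside a multigrid cycle for $A$.

The multigrid theory known to us does not answer this. Bank \cite{Bank} and Bramble et al.\ \cite{BKP} treat nonsymmetric terms of lower order and require a sufficiently fine coarsest mesh. Gopalakrishnan and Pasciak \cite{GP}, whose work is the closest to ours, allow a complex leading coefficient. They assume that it is smooth and, again, that the coarsest mesh is fine enough. MacLachlan and Oosterlee \cite{MO} develop algebraic multigrid for complex matrices.

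Rough coefficients are an obstacle even when $T=0$. Without regularity, Bramble et al.\ \cite{BPWX} obtain the factor $1-c/J$ for $J$ levels. The uniform estimates in \cite{BP,Xu,Ys} use a strengthened Cauchy--Schwarz inequality between levels, whose proof needs some smoothness of the coefficient. General bounds for the triangular part of a matrix avoid this inequality, but lose a power of $\log J$ \cite{GO,OZ}. For real coefficients governed by an $A_2$ weight, Chen et al.\ \cite{CNOS} prove nearly uniform convergence, with a bound that still depends on $J$. These difficulties belong to the V-cycle itself. For a uniformly elliptic problem, a Krylov method with an additive multilevel preconditioner for $W$ is mesh independent by spectral equivalence.

In this paper we prove convergence of the V-cycle, uniformly in $J$, for measurable complex coefficients. We assume linear elements on nested quasi-uniform meshes, a fixed number of sweeps, that $\mathsf W$ is comparable to a scalar $A_2$ weight, and that $-\rho\mathsf W\le\mathsf T\le\rho\mathsf W$. The precise hypotheses, including those on $c_1$ and $c_2$, are in (\ref{coef}). We obtain the following sufficient conditions.
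\begin{center}
\begin{tabular}{lll}\hline
Smoother & Coarsest level & Uniform convergence for\\ \hline
GSOR & smoothed & $0<\alpha<2/(1+2\Gamma\rho)$\\
GSOR & solved exactly & $0<\alpha<2/(1+2\Gamma\rho(1+\rho))$\\
complex SOR & solved exactly & $\rho<1$, \ $0<\alpha<2/(1+2\Gamma\rho/(1-\rho))$\\ \hline
\end{tabular}
\end{center}
Here $\Gamma$ is independent of $J$ and $\rho$, and is $O(1+\log\kappa)$ for a weight of contrast $\kappa$. The first cycle attains the factor $1-c/(1+\rho)$ with $O(n)$ operations per cycle. Examples show that the orders $\rho^{-1}$ and $\rho^{-2}$ of the first two ranges cannot be improved as $\rho\to\infty$, and that no range of the form $0<\alpha<\alpha_0$ exists in general for the third cycle when $\rho>1$. The case $\rho=0$ gives uniform convergence of the usual Gauss--Seidel V-cycle for every $A_2$ weight.

Several ideas in the proof are borrowed. Viewing a cycle as SOR on the basis functions of all levels is due to Griebel \cite{Gr}. The control of relaxation by the triangular part of the skew matrix appears in Niethammer \cite{Ni} and in Chen and Wei \cite{CW}. Our estimate for that triangular part adapts the paraproduct and testing arguments of the $T(1)$ theorem \cite{DJ} to finite elements. Lemmas \ref{l2}, \ref{l4} and \ref{l5} are finite element counterparts of, respectively, the summation conditions for weights \cite{Bu,FKP}, weighted square function inequalities \cite{Wi}, and Dorronsoro's theorem \cite{Do}.

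Section \ref{SEC2} describes the method and proves the convergence theorems. Section \ref{SEC3} contains the examples, and Section \ref{SEC4} concludes.

\section{The new method}\label{SEC2}

Let $\Omega\subset\mathbb R^d$ be a bounded Lipschitz polyhedral domain, and let $\cT_0,\ldots,\cT_J$ be nested conforming simplicial meshes of $\Omega$. Put $h_k=2^{-k}h_0$. We assume that each element of $\cT_k$ has diameter at most $h_k$ and contains a ball of radius $\sigma h_k$. Let $V_k\ne\{0\}$ be the space of complex continuous piecewise linear functions on $\cT_k$ that vanish on $\partial\Omega$, and let $n=\dim V_J$. A \emph{node} of level $k$ is a pair $p=(k,z)$, where $z$ is a vertex of $\cT_k$ inside $\Omega$. Its hat function is $\phi_p\in V_k$, with support $\omega_p$, and we write $h_p=h_k$.

Let $w>0$ be a weight on $\mathbb R^d$. We write $w(S)=\int_Sw$, $\langle w\rangle_S=w(S)/|S|$ and $\|f\|_w^2=\int|f|^2w$. We assume that $w\in A_2$, that is,
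\[
[w]_{A_2}=\sup_{\text{cubes }S}\langle w\rangle_S\langle w^{-1}\rangle_S<\infty .
\]
The coefficients $\mathsf W,\mathsf T$ are measurable Hermitian $d\times d$ matrix functions, and $c_1,c_2$ are real and measurable. For some $\Lambda\ge1$ and $\rho\ge0$ we assume that, almost everywhere in $\Omega$,
\begin{equation}\label{coef}
wI\le\mathsf W\le\Lambda wI,\quad -\rho\mathsf W\le\mathsf T\le\rho\mathsf W,\quad 0\le c_1\le\Lambda w,\quad |c_2|\le\rho c_1 .
\end{equation}
Every bounded leading coefficient with uniformly positive definite Hermitian part is admissible, with $w$ constant. Define
\[
W(u,v)=\int_\Omega\big(\mathsf W\nabla u\cdot\nabla\bar v+c_1u\bar v\big),\qquad
T(u,v)=\int_\Omega\big(\mathsf T\nabla u\cdot\nabla\bar v+c_2u\bar v\big),
\]
where the dot is bilinear. Put $a=W+iT$ and $\|u\|_W=W(u,u)^{1/2}$. System (\ref{sys}) is the matrix form of $a(u,v)=b(v)$ for all $v\in V_J$, and $\spr(W^{-1}T)\le\rho$.

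For the current approximation $u$, let $r_p(u)=b(\phi_p)-a(u,\phi_p)$. A \emph{GSOR step} at the node $p$ consists of the two successive updates
\[
u\leftarrow u+\alpha\frac{\re r_p(u)}{W(\phi_p,\phi_p)}\phi_p,\qquad
u\leftarrow u+i\alpha\frac{\im r_p(u)}{W(\phi_p,\phi_p)}\phi_p .
\]
A \emph{complex SOR step} is the single update $u\leftarrow u+\alpha r_p(u)\phi_p/a(\phi_p,\phi_p)$. A \emph{sweep} on level $k$ performs one step at each node of that level. The order of the nodes in each sweep is arbitrary, but is the same in every cycle. Fix integers $\nu_1,\nu_2\ge0$ with $\nu=\nu_1+\nu_2\ge1$.

\medskip
\noindent\textbf{The GSOR V-cycle.} \emph{Perform $\nu_1$ GSOR sweeps on each of the levels $J,J-1,\ldots,0$, and then $\nu_2$ GSOR sweeps on each of the levels $0,1,\ldots,J$.}

\medskip
\noindent\textbf{The V-cycle with exact coarse solve} ($J\ge1$). \emph{Proceed in the same way, using either GSOR or complex SOR steps, but replace the sweeps on level $0$ by the exact Galerkin correction from $V_0$.}

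\medskip
\noindent These are ordinary V-cycles with Galerkin coarse matrices. In the usual recursive implementation, one cycle costs $O(n)$ operations \cite{Xu}.

From now on, $C$ denotes constants that depend only on $\Omega,h_0,\sigma,\Lambda$ and $\nu$, unless stated otherwise. We fix a number $\ell\ge1$ such that
\begin{equation}\label{RH}
\langle w^{1+1/\ell}\rangle_K\le2\langle w\rangle_K^{1+1/\ell}\qquad\text{for all elements $K$ of all levels.}
\end{equation}
One can choose $\ell$ in terms of $d$, $\sigma$ and $[w]_{A_2}$ alone. Indeed, an $A_2$ weight is doubling and satisfies $\langle w^{1+\epsilon}\rangle_S\le C'\langle w\rangle_S^{1+\epsilon}$ on cubes, with $\epsilon>0$ and $C'$ depending on $d$ and $[w]_{A_2}$ \cite[Ch.~V]{St}. By doubling, the same holds on elements with a larger constant. Jensen's inequality for the probability measure $w\,dx/w(K)$ then lowers the constant to $2$ when $\epsilon$ is decreased. If $1\le w\le\kappa$, then $\ell=\max(1,\log_2\kappa)$ is admissible. If $w$ is constant on each element of $\cT_0$, then $\ell=1$ is admissible.

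We need some geometric notation. For $p=(k,z)$ and $K\in\cT_j$, write $p\prec K$ if $z$ lies in the interior of $K$. In that case $j<k$ and $\omega_p\subset K$, and $p\prec K'$ for every ancestor $K'$ of $K$. Let $j(p)$ be the largest level that contains such an element, and let $K_p$ be that element. If there is none, put $j(p)=-1$. Sums involving $K_p$ run over the nodes with $j(p)\ge0$.

For $j\le k$, let $S_{jk}$ be the set of points within distance $h_k$ of $\bigcup_{K\in\cT_j}\partial K$. For a node $p$ of level $k$,
\begin{equation}\label{skel}
\omega_p\subset S_{jk}\qquad\text{whenever } j(p)<j\le k .
\end{equation}
Moreover, for $K\in\cT_j$,
\begin{equation}\label{strip}
|K\cap S_{jk}|\le C2^{-(k-j)}|K|,\qquad w(K\cap S_{jk})\le C2^{-(k-j)/(2\ell)}w(K).
\end{equation}
The first bound follows from shape regularity. The second follows from the first, because H\"older's inequality and (\ref{RH}) give $w(S)\le2(|S|/|K|)^{1/(\ell+1)}w(K)$ for $S\subset K$.

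For $u_k=\sum_pu_p\phi_p\in V_k$, with the sum over the nodes of level $k$, put
\[
|u_k|_k^2=h_k^{-2}\sum_p|u_p|^2w(\omega_p),\qquad g_k(u_k)=h_k^{-1}\sum_p|u_p|1_{\omega_p}.
\]
Almost every point lies in at most $d+1$ supports of one level, and $h_p^{-1}\le|\nabla\phi_p|\le Ch_p^{-1}$ on $\omega_p$. Hence
\begin{equation}\label{env}
\sum_p|u_p||\nabla\phi_p|\le Cg_k(u_k),\qquad \|g_k(u_k)\|_w\le C|u_k|_k,
\end{equation}
\begin{equation}\label{diag}
h_p^{-2}w(\omega_p)\le W(\phi_p,\phi_p)\le Ch_p^{-2}w(\omega_p).
\end{equation}
For a sequence $\mathbf u=(u_0,\ldots,u_J)$ with $u_k\in V_k$, we set
\[
|\mathbf u|^2=\sum_k|u_k|_k^2,\qquad U_j=\nabla(u_0+\cdots+u_j),\qquad \widehat U=\max_j|U_j| .
\]
Finally, numbers $\mu_p\ge0$ are called \emph{$\gamma$-Carleson} if $\sum_{p\prec K}\mu_p\le\gamma w(K)$ for every element $K$ of every level. The first lemma is the standard Carleson embedding.

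\begin{lemma}\label{l1}
Let $(\mu_p)$ be $\gamma$-Carleson, and for each $j$ let $f_j$ be constant on every element of $\cT_j$. Then
\[
\sum_p\mu_p|f_{j(p)}(K_p)|^2\le\gamma\,\big\|\max_j|f_j|\big\|_w^2 .
\]
\end{lemma}
\begin{proof}
Fix $t>0$. Over all levels $j$, select the elements $K\in\cT_j$ on which $|f_j|^2>t$ and which have no ancestor with the corresponding property. They do not overlap, and they lie in $\{\max_j|f_j|^2>t\}$. If $|f_{j(p)}(K_p)|^2>t$, then $p\prec K$ for a selected $K$. So the sum of $\mu_p$ over these $p$ is at most $\gamma w(\{\max_j|f_j|^2>t\})$. Integrate in $t$. \qed
\end{proof}

For a measurable complex matrix function $\mathsf B$ with $\|\mathsf B(x)\|\le w(x)$, define
\[
\mu_p(\mathsf B)=\frac{h_p^2}{w(\omega_p)}\Big|\int\mathsf B^T\nabla\phi_p\Big|^2 .
\]

\begin{lemma}\label{l2}
The numbers $\mu_p(wI)$ are $C\ell$-Carleson.
\end{lemma}
\begin{proof}
Fix $K\in\cT_l$. Let $w_k$ equal $\langle w\rangle_{K'}$ on each $K'\in\cT_k$, and put $f_k=\sqrt{w_k}$ and $\Delta_k=f_k-f_{k-1}$. For $s,t>0$ we have $(\sqrt s-\sqrt t)^2\le s\log(s/t)-s+t$. This gives $\int_K\Delta_k^2\le\int_Kw\log(w_k/w_{k-1})$ for $k>l$, and also $\int_Kw\log(w/w_J)\ge0$. Summing, and then using Jensen's inequality and (\ref{RH}), we get
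\begin{equation}\label{ent}
\sum_{k>l}\int_K\Delta_k^2\le\int_Kw\log\frac{w}{\langle w\rangle_K}\le\ell\,(\log2)\,w(K).
\end{equation}

Let $p\prec K$ have level $k$, and let $c$ be the mean of $f_k$ on $\omega_p$. The field $\nabla\phi_p$ is constant on the elements of $\cT_k$ and has integral zero. Therefore
\[
\Big|\int w\nabla\phi_p\Big|=\Big|\int(f_k-c)(f_k+c)\nabla\phi_p\Big|\le Ch_k^{-1}\|f_k-c\|_{L^2(\omega_p)}\,w(\omega_p)^{1/2}.
\]
Since $f_{j(p)}$ is constant on $\omega_p$, replacing $c$ by it does not decrease the last norm. By (\ref{skel}) and $j(p)\ge l$,
\[
\mu_p(wI)\le C\int_{\omega_p}\Big(\sum_{j=l+1}^k|\Delta_j|1_{S_{jk}}\Big)^2 .
\]
Now sum over the nodes $p\prec K$ of level $k$. As $\Delta_j$ is constant on the elements of $\cT_j$, the first bound in (\ref{strip}) shows that the result is at most
\[
C\Big(\sum_{j=l+1}^k2^{-(k-j)/2}\|\Delta_j\|_{L^2(K)}\Big)^2 .
\]
Sum over $k$, and apply Young's convolution inequality and (\ref{ent}). \qed
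\end{proof}

\begin{lemma}\label{l3}
Suppose that $\|\mathsf B\|\le w$ and that $(\mu_p(\mathsf B))$ is $\gamma$-Carleson. Then, for all sequences $\mathbf u,\mathbf v$,
\[
\Big|\sum_{j<k}\int\mathsf B\nabla u_j\cdot\nabla v_k\Big|\le\big(C\ell|\mathbf u|+\gamma^{1/2}\|\widehat U\|_w\big)|\mathbf v| .
\]
\end{lemma}
\begin{proof}
Expand each $v_k$ in hat functions. If $j\le j(p)$, then $\nabla u_j$ is constant on $K_p\supset\omega_p$. The terms with $j\le j(p)$ thus add up to
\[
\sum_pv_p\,U_{j(p)}(K_p)\cdot\int\mathsf B^T\nabla\phi_p .
\]
By the Cauchy--Schwarz inequality and Lemma \ref{l1}, this has modulus at most $\gamma^{1/2}\|\widehat U\|_w|\mathbf v|$.

For fixed $j<k$, the remaining terms are supported in $S_{jk}$. Since $\nabla u_j$ is constant on the elements of $\cT_j$, (\ref{strip}) and (\ref{env}) bound their sum by
\[
C\int_{S_{jk}}|\nabla u_j|\,g_k(v_k)\,w\le C2^{-(k-j)/(4\ell)}|u_j|_j|v_k|_k .
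\]
Finally use $\sum_{m\ge1}2^{-m/(4\ell)}\le C\ell$. \qed
\end{proof}

\begin{lemma}\label{l4}
Every sequence $\mathbf u$ satisfies $\|\widehat U\|_w\le C\ell^{1/2}|\mathbf u|$.
\end{lemma}
\begin{proof}
Let $\E_j$ be the operator that averages over the elements of $\cT_j$ with respect to $w\,dx$. Doob's inequality states that $f\mapsto\max_j|\E_jf|$ has norm at most $q/(q-1)$ on $L^q(w)$, for $q>1$. We have
\[
U_j=\E_jU_J-\E_j\sum_{k>j}\nabla u_k .
\]
Expand the last sum in hat functions, and distinguish two kinds of nodes.

First take the nodes with $j(p)\ge j$. Put $\mu_p=\mu_p(wI)$ and $x_p=h_p^{-1}|u_p|w(\omega_p)^{1/2}$, so that $\sum_px_p^2=|\mathbf u|^2$. On $K\in\cT_j$ these nodes contribute at most
\[
\frac1{w(K)}\sum_{p\prec K}x_p\mu_p^{1/2}\le\E_jG,\qquad\text{where}\quad G=\sum_px_p\mu_p^{1/2}\frac{1_{K_p}}{w(K_p)} .
\]
For $f\ge0$, Lemmas \ref{l1} and \ref{l2} and Doob's inequality give
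\[
\int Gfw=\sum_px_p\mu_p^{1/2}(\E_{j(p)}f)(K_p)\le C\ell^{1/2}|\mathbf u|\,\|f\|_w .
\]
Hence $\|G\|_w\le C\ell^{1/2}|\mathbf u|$.

Next take the nodes with $j(p)<j$. Put $g=(\sum_kg_k(u_k)^2)^{1/2}$ and $Z_j=\sum_{k>j}1_{S_{jk}}$. Then $\|g\|_w\le C|\mathbf u|$. Since $\{Z_j\ge m\}\subset S_{j,j+m}$, (\ref{strip}) gives $\E_jZ_j^2\le C\ell^2$. By (\ref{skel}) and H\"older's inequality, these nodes contribute at most
\[
C\E_j(gZ_j^{1/2})\le C(\E_jg^{4/3})^{3/4}(\E_jZ_j^2)^{1/4}\le C\ell^{1/2}(\E_jg^{4/3})^{3/4}.
\]

Doob's inequality with $q=2$ and $q=3/2$ now yields
\begin{equation}\label{max}
\|\widehat U\|_w\le2\|U_J\|_w+C\ell^{1/2}|\mathbf u| .
\end{equation}
Expand $\|U_J\|_w^2$ and apply Lemma \ref{l3} with $\mathsf B=wI$ and $\mathbf v=\bar{\mathbf u}$. Together with Lemma \ref{l2} and (\ref{max}), this gives
\[
\|U_J\|_w^2\le C\ell|\mathbf u|^2+C\ell^{1/2}|\mathbf u|\,\|U_J\|_w .
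\]
So $\|U_J\|_w\le C\ell^{1/2}|\mathbf u|$, and (\ref{max}) finishes the proof. \qed
\end{proof}

The next theorem takes the place of the strengthened Cauchy--Schwarz inequality. It bounds the triangular sum as a whole and claims no decay of the individual terms.

\begin{theorem}\label{t1}
Let $w$ satisfy (\ref{RH}), and let $\mathsf B$ be any measurable complex matrix function with $\|\mathsf B\|\le w$. Then, for all $u_k,v_k\in V_k$,
\[
\Big|\sum_{0\le j<k\le J}\int_\Omega\mathsf B\nabla u_j\cdot\nabla v_k\Big|\le C\ell\,|\mathbf u|\,|\mathbf v| .
\]
\end{theorem}
\begin{proof}
Fix an element $K$ and a coordinate unit vector $e\in\mathbb R^d$. Let $\mathbf y$ be a sequence whose coefficients $y_p$ vanish unless $p\prec K$. The function $\sum_py_p\phi_p$ is supported in $K$, so Lemma \ref{l4} gives
\[
\Big|\sum_{p\prec K}y_p\;e\cdot\int\mathsf B^T\nabla\phi_p\Big|\le w(K)^{1/2}\Big\|\sum_{p\prec K}y_p\nabla\phi_p\Big\|_w\le C\big(\ell\,w(K)\big)^{1/2}|\mathbf y| .
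\]
Take the supremum over $|\mathbf y|\le1$, square, and sum over $e$. This shows that $(\mu_p(\mathsf B))$ is $C\ell$-Carleson. Lemmas \ref{l3} and \ref{l4} now give the claim. \qed
\end{proof}

For the next lemma we use two classical facts about $w\in A_2$. The Hardy--Littlewood maximal operator $\mathcal M$ is bounded on $L^2(w)$ \cite[Ch.~V]{St}. Also, let $\psi$ be a Schwartz function whose Fourier transform is supported in an annulus, and put $\psi_h=h^{-d}\psi(\cdot/h)$. Then \cite{Ku,Wi}
\begin{equation}\label{LP}
\sum_{j\in\mathbb Z}\|\psi_{h_j}*f\|_w^2\le C_\psi\|f\|_w^2,\qquad h_j=2^{-j}h_0 .
\end{equation}
Both bounds depend on $w$ only through $[w]_{A_2}$.

\begin{lemma}\label{l5}
Every $u\in V_J$ is a sum $u_0+\cdots+u_J$ with $u_k\in V_k$ and $|\mathbf u|\le C\|\nabla u\|_w$. Here and in the proof, $C$ may also depend on $[w]_{A_2}$.
\end{lemma}
\begin{proof}
Extend $u$ by zero. Define $\Pi_ku\in V_k$ as follows. For each interior vertex $z$ of $\cT_k$, choose an element with vertex $z$, and let $\Pi_ku(z)$ be the value at $z$ of the unweighted $L^2$ projection of $u$ onto the affine functions on that element. Then $\Pi_Ju=u$. For every affine $q$ and every vertex $z$ of $\cT_k$,
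\begin{equation}\label{qi}
|\Pi_ku(z)-q(z)|\le Ch_k^{-d}\int_{B(z,h_k)}|u-q| .
\end{equation}
At interior vertices this follows by scaling. At a boundary vertex we have $\Pi_ku(z)=0$, and $B(z,h_k)\setminus\Omega$ contains a ball of radius $h_k/C$. On that ball $u=0$, and the mean of $|q|$ over it controls $|q(z)|$.

Put $u_0=\Pi_0u$ and $u_k=\Pi_ku-\Pi_{k-1}u$. Define
\[
\beta_k(x)=\inf_{q\text{ affine}}h_k^{-d}\int_{B(x,5h_k)}|u-q| .
\]
Let $p=(k,z)$ with $k\ge1$. Apply (\ref{qi}) on level $k$ at $z$, and on level $k-1$ at the vertices of an element containing $z$. This gives $|u_k(z)|\le C\beta_k(x)$ for all $x\in\omega_p$. Hence $|u_k|_k\le Ch_k^{-1}\|\beta_k\|_w$.

Take a Littlewood--Paley decomposition $u=\sum_{j\in\mathbb Z}u^j$, convergent in $L^2(\mathbb R^d)$, where $u^j=\chi_{h_j}*u$ and $\hat\chi$ is smooth and supported in an annulus. For $j>k$ approximate $u^j$ by zero. For $j\le k$ use the second order Poincar\'e inequality on the ball. This gives
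\[
\beta_k\le C\sum_{j>k}\mathcal Mu^j+Ch_k^2\sum_{j\le k}\mathcal M(\nabla^2u^j).
\]
With $s_j=h_j^{-1}\|u^j\|_w+h_j\|\nabla^2u^j\|_w$, it follows that $|u_k|_k\le C\sum_j2^{-|j-k|}s_j$. Both $h_j^{-1}u^j$ and the entries of $h_j\nabla^2u^j$ are finite sums of terms $\psi_{h_j}*\partial_lu$, with $\psi$ as in (\ref{LP}) and independent of $j$. So $\sum_js_j^2\le C\|\nabla u\|_w^2$, and Young's inequality settles the levels $k\ge1$.

Finally, $|u_0|_0\le C\|\mathcal Mu\|_w\le C\|u\|_w$. For $x\in\Omega$ we have
\[
|u(x)|\le C\int_\Omega|x-y|^{1-d}|\nabla u(y)|\,dy\le C\mathcal M(\nabla u)(x),
\]
so that $\|u\|_w\le C\|\nabla u\|_w$. \qed
\end{proof}

We now put the iteration in matrix form. For complex SOR, regard $V_J$ as a complex Hilbert space with inner product $W(\cdot,\cdot)$, and let $\cA$ represent $a$. For GSOR, regard it as a real Hilbert space with inner product $\re W(\cdot,\cdot)$, and let $\cA$ represent $\re a$. In an orthonormal basis, $\|\cdot\|_W$ becomes the Euclidean norm $|\cdot|$, and
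\begin{equation}\label{A}
\cA=I+\mathcal K,\qquad\mathcal K^*=-\mathcal K,\qquad\|\mathcal K\|\le\rho .
\end{equation}
In the real case we let the resulting real matrices act on complex vectors too. This does not change their norms.

Each update changes the error by
\[
e\leftarrow e-\alpha\frac{\psi^*\cA e}{\psi^*\cA\psi}\,\psi .
\]
Here $\psi$ is the unit vector $\phi_p/\|\phi_p\|_W$ or, in the second half of a GSOR step, $i\phi_p/\|\phi_p\|_W$. Call a sequence of sweeps \emph{admissible} if it has the following two properties:
\begin{enumerate}
\item it splits into two consecutive parts, one of which may be empty, in each of which the level is monotone;
\item the set of its levels is $\{0,\ldots,J\}$, or $\{1,\ldots,J\}$ with $J\ge1$, and each level occurs at most $\nu$ times.
\end{enumerate}
Let $\Psi=[\psi_1,\psi_2,\ldots]$ list the directions of such a sequence in the order of use, and let $F$ be its error propagation matrix. Split $\Psi^*\cA\Psi=D+L+R$ into its diagonal, strictly lower and strictly upper parts. For $0<\alpha<2$ put
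\[
\tau=\frac2\alpha-1,\qquad N=\tau D+L-R .
\]
The coefficients $\zeta$ of the successive corrections solve $(D/\alpha+L)\zeta=\Psi^*\cA e$. Since $2(D/\alpha+L)=N+\Psi^*\cA\Psi$, we obtain
\begin{equation}\label{F}
Fe=e-2\Psi\xi,\qquad\text{where}\quad(N+\Psi^*\cA\Psi)\xi=\Psi^*\cA e .
\end{equation}

\begin{lemma}\label{l6}
There are constants $\Gamma=C\ell\ge1$ and $\Theta\ge1$, with $\Theta$ depending only on $\Omega,h_0,\sigma,\Lambda$ and $[w]_{A_2}$, such that every admissible sequence satisfies
\[
\Theta^{-1}I\le\Psi\Psi^*\le\Gamma I,\qquad L-R=N_1+N_2,
\]
where $N_1$ is skew-Hermitian with $\|N_1\|\le\Gamma$, and $N_2$ is Hermitian with $\|N_2\|\le\Gamma\rho$.
\end{lemma}
\begin{proof}
By Lemma \ref{l5} and (\ref{diag}), every $u\in V_J$ equals $\Psi\xi$ with $|\xi|^2\le\Theta\|u\|_W^2$. If level $0$ is absent, apply that lemma with $\cT_1$ as the coarsest mesh. This proves the lower bound for $\Psi\Psi^*$.

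Each hat function is used at most $2\nu$ times. So, by (\ref{diag}), grouping any part of $\sum_s\xi_s\psi_s$ by levels gives a sequence $\mathbf u$ with $|\mathbf u|\le C|\xi|$. Since $\sum_kh_k^2\le C$, we also have
\begin{equation}\label{zero}
\Big\|\sum_s|\xi_s||\psi_s|\Big\|_w\le C|\xi| ,
\end{equation}
where $|\psi_s|$ is the pointwise modulus. Lemma \ref{l4} and (\ref{zero}) give $\|\sum_s\xi_s\psi_s\|_W^2\le C\ell|\xi|^2$, which is the upper bound.

Next we claim that, for complex vectors $\xi,\eta$,
\begin{equation}\label{tri}
\Big|\sum_{s<t}\xi_s\bar\eta_tW(\psi_s,\psi_t)\Big|\le C\ell|\xi||\eta| .
\end{equation}
The zero order term is covered by (\ref{zero}). In the gradient term there are three kinds of pairs. The pairs from different monotone parts form a full product, which is bounded by Lemma \ref{l4}. The pairs from the same part and the same level are bounded by taking absolute values and using (\ref{env}). The pairs from the same part and different levels are bounded by Theorem \ref{t1}, with $\mathsf B=\mathsf W/\Lambda$ or its transpose. This proves (\ref{tri}). The same argument gives (\ref{tri}) for $T$, with an extra factor $\rho$.

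Let $L_1$ and $L_2$ be the strictly lower parts of $\Psi^*\Psi$ and $\Psi^*\mathcal K\Psi$. Their entries are $W(\psi_s,\psi_t)$ and $iT(\psi_s,\psi_t)$ or, for GSOR, the real parts of these. Taking real parts entrywise does not increase the norm. So $\|L_1\|\le C\ell$ and $\|L_2\|\le C\ell\rho$. Set $N_1=L_1-L_1^*$ and $N_2=L_2+L_2^*$. \qed
\end{proof}

The constants $\Gamma$ and $\Theta$ are now fixed. They do not depend on $J$, $\rho$, $\alpha$ or the order of the nodes. For GSOR we have $D=I$. For complex SOR we have $D=I+iD'$, with $D'$ real and $\|D'\|\le\rho$. Put $\theta=1$ in the first case and $\theta=1-\rho^2$ in the second. Lemma \ref{l6} gives $\re\xi^*N\xi\ge(\tau-\Gamma\rho)|\xi|^2$ and
\begin{equation}\label{key}
\re\big[(1-it)\,\xi^*N\xi\big]\ge(\theta\tau-2\Gamma\rho)|\xi|^2\qquad\text{for }-\rho\le t\le\rho .
\end{equation}
We can now prove the main result.

\begin{theorem}\label{t2}
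Assume (\ref{coef}) with $w\in A_2$, and let $E$ be the error propagation operator of the GSOR V-cycle. If
\[
0<\alpha<\frac2{1+2\Gamma\rho},
\]
then, for every $J\ge0$ and $m\ge0$,
\[
\|E^m\|_W\le\frac{(1-\delta)^m}{\delta},\qquad\text{where}\quad\delta=\frac{\tau(\tau-2\Gamma\rho)}{12\,\Theta(\tau+\Gamma)^3}>0 .
\]
\end{theorem}
\begin{proof}
Here $E=F$, and the hypothesis reads $\tau>2\Gamma\rho$. Thus $\re\xi^*N\xi\ge\frac\tau2|\xi|^2$ and $\|N\|\le\tau+\Gamma+\Gamma\rho\le\frac32(\tau+\Gamma)$. Let $B=\Psi N^{-1}\Psi^*$. For any $f$, with $\xi=N^{-1}\Psi^*f$,
\[
\re f^*Bf=\re\xi^*N\xi\ge\frac{\tau|f|^2}{2\Theta\|N\|^2}.
\]
So $M=B^{-1}$ exists. Using also $\|\cA\|\le1+\rho\le\tau+\Gamma$, we get
\begin{equation}\label{M}
\|M\|\le\frac{9\Theta(\tau+\Gamma)^2}{2\tau},\qquad\|M+\cA\|\le\chi:=\frac{6\Theta(\tau+\Gamma)^2}{\tau}.
\end{equation}
In (\ref{F}), the vector $y=\Psi\xi=\frac12(e-Fe)$ satisfies $y=B\cA(e-y)$. Hence
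\begin{equation}\label{cay}
M(e-Fe)=\cA(e+Fe),\qquad\text{that is,}\qquad(M+\cA)F=M-\cA .
\end{equation}

Let $v$ be a complex unit vector, and now put $\xi=N^{-1}\Psi^*Mv$. Then $\Psi\xi=v$, so $\Gamma|\xi|^2\ge1$. Moreover
\[
z:=v^*Mv=\xi^*N\xi,\qquad s:=v^*\cA v=1+it\quad\text{with }|t|\le\rho .
\]
By (\ref{key}), $|z+s|^2-|z-s|^2=4\re(\bar sz)\ge4(\tau-2\Gamma\rho)|\xi|^2$. On the other hand,
\[
|z+s|+|z-s|\le2\big(\|N\|+(1+\rho)\Gamma\big)|\xi|^2\le4(\tau+\Gamma)|\xi|^2 .
\]
Dividing, we find
\[
|z+s|-|z-s|\ge\frac{\tau-2\Gamma\rho}{\tau+\Gamma}=2\delta\chi .
\]
Let $|\lambda|\ge1-\delta$. Since $|z+s|\le\chi$, (\ref{cay}) gives
\[
\chi\,|(\lambda I-F)v|\ge|\lambda(z+s)-(z-s)|\ge2\delta\chi-\delta|z+s|\ge\delta\chi .
\]
So $\lambda I-F$ is invertible, and its inverse has norm at most $1/\delta$. Cauchy's integral formula on the circle $|\lambda|=1-\delta$ completes the proof. \qed
\end{proof}

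The next theorem identifies parameters for which the cycle has the same order of convergence in $\rho$ as the GSOR method with exact solves.

\begin{theorem}\label{t3}
Assume (\ref{coef}) with $w\in A_2$, and let
\[
0<\alpha\le\alpha_*:=\frac2{1+144\,\Theta\Gamma^2(1+\rho)} .
\]
Then the GSOR V-cycle satisfies, for every $J\ge0$ and $m\ge0$,
\[
\|E^m\|_W\le6\sqrt{\Theta\Gamma}\,\Big(1-\frac{\alpha}{144\,\Theta}\Big)^m .
\]
\end{theorem}
\begin{proof}
We keep the notation of the last proof. Now $\tau\ge144\Theta\Gamma^2(1+\rho)$, so (\ref{M}) gives $\|M\|\le18\Theta\tau$. Let $M_1$ and $M_2$ be the Hermitian and skew-Hermitian parts of $M$. From $z=\xi^*N\xi$ we have $\re z\ge\frac\tau2|\xi|^2\ge\tau/(2\Gamma)$ and $|\im z|\le\Gamma|\xi|^2\le(2\Gamma/\tau)\re z$. Therefore
\begin{equation}\label{M1}
\frac{\tau}{2\Gamma}I\le M_1\le18\Theta\tau I,\qquad\|M_2\|\le36\Theta\Gamma .
\end{equation}
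Put $e_\pm=e\pm Fe$. By (\ref{cay}), $e_-=B\cA e_+$. As $\|B\|\le2\Gamma/\tau$, we get $|e_-|\le|e_+|/(72\Theta\Gamma)$, and in particular $|e|\le|e_+|$. Hence
\[
e^*M_1e-(Fe)^*M_1Fe=\re e_+^*M_1e_-=|e_+|^2-\re e_+^*M_2e_-\ge\tfrac12|e|^2 .
\]
So each cycle multiplies $e^*M_1e$ by at most $1-1/(36\Theta\tau)$. Take square roots, and use (\ref{M1}) and $1/\tau\ge\alpha/2$. \qed
\end{proof}

We turn to the cycles with an exact coarse solve.

\begin{theorem}\label{t4}
Assume (\ref{coef}) with $w\in A_2$, and let $E$ be the error propagation operator of the V-cycle with exact coarse solve. Suppose that one of the following holds:
\begin{enumerate}
\item[(a)] the smoother is GSOR, and $0<\alpha<2/(1+2\Gamma\rho(1+\rho))$;
\item[(b)] the smoother is complex SOR, $\rho<1$, and $0<\alpha<2/(1+2\Gamma\rho/(1-\rho))$.
\end{enumerate}
Then, for every $J\ge1$ and $m\ge1$,
\[
\|E^m\|_W\le9(1+\rho^2)^2\,\frac{(1-\delta)^m}{\delta},\qquad\text{where}\quad\delta=\frac{\theta\tau-2\Gamma\rho(1+\rho)}{9\,\Theta(\tau+\Gamma)^2}>0 .
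\]
\end{theorem}
\begin{proof}
In both cases the hypothesis says that $\delta>0$, and it implies $\tau>2\Gamma\rho$. Put $\beta=\sqrt{1+\rho^2}$, so that $\|\cA\|\le\beta$. We have $E=F_2QF_1$, where $F_1$ and $F_2$ represent the descending and the ascending sweeps. The projection $Q$ is defined by $e-Qe\in V_0$ and $\cA Qe\perp V_0$. The product $F=F_1F_2$ comes from an admissible sequence, and
\[
E^m=F_2(QF)^{m-1}QF_1 .
\]

From $|Qe|^2=\re(Qe)^*\cA Qe=\re e^*\cA Qe$ we get $\|Q\|\le\beta$. Formula (\ref{F}) also holds for $F_1$ and $F_2$, with the corresponding columns of $\Psi$ and a principal submatrix of $N$. Multiply its second equation by $\xi^*$ and take real parts. For $y=\Psi\xi$ this gives $|y|^2\le\re y^*\cA e$. So $F_1$ and $F_2$ have norm at most $1+2\beta\le3\beta$.

It remains to bound the powers of $QF$ on the range of $Q$. Let $v$ be a complex unit vector in that range. Define $\xi$ by (\ref{F}) with $e=v$, and put
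\[
y=\Psi\xi,\qquad s=v^*\cA v=1+it,\qquad z=y^*\cA v=\xi^*N\xi+y^*\cA y .
\]
By (\ref{A}) and (\ref{key}),
\[
\re(\bar sz)\ge(\theta\tau-2\Gamma\rho)|\xi|^2+(1-\rho^2)|y|^2,\qquad|z|^2\le(1+\rho^2)|y|^2 .
\]
Since $|y|^2\le\Gamma|\xi|^2$, it follows that
\[
|s|^2-|s-2z|^2=4\re(\bar sz)-4|z|^2\ge4\big(\theta\tau-2\Gamma\rho(1+\rho)\big)|\xi|^2 .
\]
In both cases $\|D\|\le\sqrt2$, so $\|N+\Psi^*\cA\Psi\|\le\sqrt2\,\tau+2\Gamma(1+\rho)\le3(\tau+\Gamma)$. Thus (\ref{F}) and Lemma \ref{l6} give
\[
|\xi|^2\ge\frac{|\cA v|^2}{9\Theta(\tau+\Gamma)^2}\ge\frac{|s|^2}{9\Theta(\tau+\Gamma)^2}.
\]
We conclude that $|s-2z|\le(1-2\delta)|s|$.

Because $\cA v\perp V_0$, we have $(QFv)^*\cA v=(Fv)^*\cA v=s-2z$. For $|\lambda|\ge1-\delta$ this yields
\[
\beta\,|(\lambda I-QF)v|\ge|\bar\lambda s-(s-2z)|\ge\delta|s|\ge\delta .
\]
By Cauchy's formula, $(QF)^{m-1}$ has norm at most $\beta(1-\delta)^m/\delta$ on the range of $Q$. Multiplying the four bounds proves the theorem. \qed
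\end{proof}

\begin{corollary}\label{c1}
Assume (\ref{coef}) with $w\in A_2$, and let $0<\varepsilon\le1/2$. With $\alpha=\alpha_*$, the GSOR V-cycle reduces the error in $\|\cdot\|_W$ by the factor $\varepsilon$ in
\[
O\big((1+\rho)\,n\log(1/\varepsilon)\big)
\]
operations, once the matrices are assembled. The implied constant depends only on $\Omega,h_0,\sigma,\Lambda,\nu$ and $[w]_{A_2}$.
\end{corollary}
\begin{proof}
Choose $\ell$ in terms of $d$, $\sigma$ and $[w]_{A_2}$, and apply Theorem \ref{t3}. \qed
\end{proof}

\begin{corollary}\label{c2}
Assume (\ref{coef}) with $w\in A_2$ and $\rho=0$. For every $0<\alpha<2$, and in particular for Gauss--Seidel smoothing, the V-cycle with exact coarse solve satisfies
\[
\|E\|_W^2\le1-\frac{4\tau}{9\,\Theta(\tau+\Gamma)^2}\qquad\text{for all }J\ge1 .
\]
\end{corollary}
\begin{proof}
Now $\cA=I$, so $Q$, $F_1$ and $F_2$ have norm at most $1$. At least one of $F_1,F_2$ comes from an admissible sequence. For that one, (\ref{F}) gives $|e|^2-|Fe|^2=4\tau|\xi|^2$, and $|\xi|^2\ge|e|^2/(9\Theta(\tau+\Gamma)^2)$ as in the last theorem. \qed
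\end{proof}

The cycle in Theorem \ref{t4}(b) does not change when the equation is multiplied by a nonzero complex number. So that theorem applies to $-\nabla\cdot(\mathsf a\nabla u)=f$ whenever the scalar coefficient $\mathsf a$ takes its values in a sector of opening less than $\pi/2$ and $|\mathsf a|$ is the restriction of an $A_2$ weight. Undamped complex Gauss--Seidel smoothing is covered as soon as $\rho<1/(1+2\Gamma)$.

\section{Examples}\label{SEC3}

In this section we test the sharpness of the results on four examples, all with $c_1=c_2=0$. They are worked out analytically, and no numerical experiments are reported.

\begin{example}[The order $1/\rho$ in Theorems \ref{t2} and \ref{t3}]\label{ex1}
Let $\mathsf W$ be real and $\mathsf T=\rho\mathsf W$. The dimension and the number of levels are arbitrary. Let $\mathcal G_\alpha$ be the $2\times2$ GSOR iteration matrix of the scalar equation $(1+i\rho)u=b$. Let $P_p$ be the $W$-orthogonal projection onto the span of $\phi_p$ in the real finite element space. On pairs of real and imaginary parts, the GSOR step at $p$ acts on the error as
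\[
(I-P_p)\otimes I_2+P_p\otimes\mathcal G_\alpha .
\]
If $\mathcal G_\alpha g=\lambda g$ with $g\ne0$, then every step leaves $\mathbb C^n\otimes g$ invariant and has determinant $\lambda$ there. A cycle consists of $\nu\sum_k\dim V_k$ steps. Hence
\[
\spr(E)\ge\spr(\mathcal G_\alpha)^{\gamma},\qquad\gamma=\frac\nu n\sum_k\dim V_k\le C .
\]
By \cite[Theorem 1]{SHE}, $\spr(\mathcal G_\alpha)<1$ only if $0<\alpha<2/(1+\rho)$. So this condition is necessary for the GSOR V-cycle as well. Moreover $\det\mathcal G_\alpha=(1-\alpha)^2$. Thus, for $\rho>1$ and every $\alpha$,
\[
\spr(E)\ge\Big(\frac{\rho-1}{\rho+1}\Big)^{\gamma}\ge1-\frac{C}{1+\rho}.
\]
\end{example}

\begin{example}[The order $1/\rho^2$ in Theorem \ref{t4}(a)]\label{ex2}
Take $\Omega=(0,4)$, $J=1$ and uniform meshes with $h_0=2$. Let the coefficient take the values $a_1,a_2,a_2,a_1$ on the four fine elements. In the nodal basis,
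\[
A=\begin{pmatrix}a_1+a_2&-a_2&0\\-a_2&2a_2&-a_2\\0&-a_2&a_1+a_2\end{pmatrix},
\]
and $V_0$ is spanned by $(\frac12,1,\frac12)^T$. Let $r=(1,-1,1)^T$. The vectors in the range of $Q$ that are even under reflection are the multiples of $A^{-1}r$, and $r^TQ=r^T$. So, for any invertible $D=\operatorname{diag}(d_1,d_2,d_1)$, the vector $A^{-1}r$ is an eigenvector of $QD^{-1}A$ with eigenvalue
\begin{equation}\label{mu}
\mu=\frac{r^TD^{-1}r}{r^TA^{-1}r}=\Big(\frac2{d_1}+\frac1{d_2}\Big)\frac{2a_1a_2}{a_1+a_2}.
\end{equation}

Now take $a_1=1+i\rho$, $a_2=1-i\rho$ and $\alpha=2/(1+\rho^2)$, so that $w=1$. The GSOR sweeps give $F=I-\widetilde BA$, where $\widetilde B=\frac12\nu\alpha I+O(\alpha^2\rho)$ is real-linear. Under $v\mapsto Av$, the restriction of $QF$ to the range of $Q$ is similar to a restriction of $I-AQ\widetilde B$. Since $\|AQ\|=O(\rho^2)$, this map differs by $O(1/\rho)$ from the bounded map $I-\frac12\nu\alpha AQ$. By (\ref{mu}) with $D=2I$, the latter has the eigenvector $r$ with eigenvalue $1-3\nu\le-2$. The nonzero eigenvalues of $E$ and $QF$ coincide, so the cycle diverges for all large $\rho$.

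For the same data and large $\rho$, the GSOR V-cycle converges by Theorem \ref{t2}. So solving the coarsest problem exactly can destroy convergence.
\end{example}

\begin{example}[The threshold $\rho=1$ in Theorem \ref{t4}(b)]\label{ex3}
Fix $\rho>1$. In Example \ref{ex2} take $a_1=\varepsilon(1+i\rho)$ and $a_2=1-i\rho$, and use complex SOR smoothing. Let $D$ be the diagonal of $A$ and $\zeta=a_1/a_2$. Then (\ref{mu}) gives
\[
\mu=\frac{4\zeta}{(1+\zeta)^2}+\frac\zeta{1+\zeta},\qquad\re\mu=5\varepsilon\frac{1-\rho^2}{1+\rho^2}+O(\varepsilon^2).
\]
Fix $\varepsilon>0$ so small that $\re\mu<0$. On the range of $Q$ we have $QF=I-\nu\alpha QD^{-1}A+O(\alpha^2)$, which has an eigenvalue $1-\nu\alpha\mu+o(\alpha)$. So the cycle diverges for every sufficiently small $\alpha>0$.
\end{example}

\begin{example}[The logarithm in Theorem \ref{t1}]\label{ex4}
Take $\Omega=(0,2)$, $J\ge1$ and uniform meshes with $h_k=2^{-k}$. Let $\mathsf B=w$ equal $\kappa=2^J$ on $(0,h_J)$ and $1$ elsewhere. Let $u_k=v_k$ be $h_k$ times the hat function of level $k$ at the point $h_k$. Then $|u_k|_k^2\le3$, and $\int wu_j'u_k'=1-2^{-J}$ for $j<k$. The triangular sum is therefore at least $\frac1{12}(\log_2\kappa)|\mathbf u|^2$.
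\end{example}

\section{Conclusion}\label{SEC4}

We have shown that the convergence range and the convergence rate of the GSOR method carry over, up to constants and with the pointwise bound $\rho$ in place of $\spr(W^{-1}T)$, to a V-cycle that needs no solves with $W$. The result holds for linear elements on nested quasi-uniform meshes and for measurable complex coefficients satisfying (\ref{coef}) with an $A_2$ weight. It is uniform in the number of levels, and its order in $\rho$ is sharp for this cycle. The same analysis covers exact coarse solves and, for $\rho<1$, complex SOR smoothing.

The constants have not been optimized, and our rates depend on $[w]_{A_2}$. Example \ref{ex4} shows that the logarithm of the contrast is necessary in Theorem \ref{t1}. We do not know whether it is also necessary in the convergence range of Theorem \ref{t2}.

\end{document}
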